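# Order Acceptance on a Directed Cycle: Uniqueness and Complexity of the Markovian Traffic Equilibrium for Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markovian traffic equilibrium for ride-hailing of Gao et al. (2026), a directed cycle offers no route choice and, without hypercongestion, has a unique traffic pattern. We ask which passenger demands allow that traffic to split into hired and empty vehicles in several ways, and how hard the split is to find. Define the *width* of the demand as the largest number of distinct destinations among the trips that touch one node. For width at most two, the split is unique for all fares, discount rates and zero-mean, full-support choice shocks, provided that more empty vehicles never raise the matching probability or lower the matched flow. With trip-specific fares, uniqueness fails on three nodes. Under logit acceptance and exponential matching, with data in unary, an approximate equilibrium can be found in polynomial time for each fixed width. For unrestricted width the problem is PPAD-complete. Hardness holds for patient drivers on identical links who earn a base fare plus a constant rate per link.

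## 1. Introduction

Planning for ride-hailing requires more than a forecast of traffic volumes. Driver income, empty mileage and the share of demand served all depend on which of the vehicles on the road carry passengers.

The Markovian traffic equilibrium for ride-hailing (MTER) of Gao et al. (2026) predicts both traffic and occupancy. Forward-looking drivers choose links and accept or reject orders, and their decisions determine travel times and matching probabilities. Gao et al. prove existence in general. On a directed cycle without hypercongestion, they prove that total link masses are unique, and they leave the hired and empty masses undetermined. Their example of multiple equilibria relies on hypercongestion.

On a cycle, no decision affects any travel time, and a driver can only say yes or no to an order. We ask: **how intricate must the pattern of trips be before this decision alone makes the equilibrium ambiguous or intractable?** We answer in terms of the width $\omega$, the largest number of distinct destinations among trips that start at, pass or end at one node.

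- If $\omega\le2$, matching is monotone, and shocks have zero mean and full support, each traffic pattern supports exactly one MTER (Theorem 1). This fails for $\omega=3$ with suitable trip-specific fares (Theorem 2).
- With logit acceptance, exponential matching and unary data, approximate equilibria are computable in polynomial time for each fixed $\omega$ (Theorem 3).
- For unrestricted $\omega$, the same problem is PPAD-complete, even with identical links and metered fares (Theorem 4). Forecasting the matching probability on one link is NP-hard (Theorem 5). Both results use a discount rate that is inverse polynomial in the number of nodes.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat uniqueness and computation. Section 6 extends the analysis to equilibrium selection, and Section 7 lists open problems. Longer proofs appear in the appendices.

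## 2. Literature Review

Three lines of work are relevant.

**Markovian equilibrium for traffic and ride-hailing.** With exogenous transition probabilities, Markovian equilibria admit convex or potential formulations (Baillon and Cominetti 2008, Calderone and Sastry 2017). Gao et al. (2026) ask how far this extends to flow-dependent transitions. Closest to our multiplicity result, Li et al. (2026) find several equilibria in a three-location repositioning game and use indices to obtain sufficient conditions for uniqueness. Their unmatched drivers choose where to go, and orders cannot be refused.

**Order acceptance and demand structure.** Comparing a fare with the opportunity cost of being occupied is standard (Garg and Nazerzadeh 2022). In a matching market without geography, Romanyuk and Smolin (2019) show that the acceptance equilibrium is essentially unique. Meunier and Pradeau (2014) characterize the demand patterns on a two-way ring that guarantee unique flows under route choice with user-specific costs. Our negative results exploit the gap between average and marginal matching rates, familiar from Hosios (1990).

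**Complexity of equilibrium.** PPAD is the class of Papadimitriou (1994) that captures approximate Brouwer fixed points. PPAD-hardness is known for stationary mean-field games with general population-dependent dynamics (Yardim et al. 2024) and for routing with player-specific costs (Klimm and Warode 2020). We reduce from the threshold games of Papadimitriou and Peng (2021), using a theorem of Deligkas et al. (2024).

**Contribution to the literature.** We give a condition on the trips alone under which the full MTER on a cycle is unique, and show that its constant is best possible. Our hardness result needs no route choice, driver heterogeneity or freely designed transition function. The computation is encoded in the origin–destination demand.

## 3. Model Formulation

We specialize the model of Gao et al. (2026) to a cycle with nodes $1,\dots,N$, taken modulo $N\ge2$. Link $k$ runs from node $k-1$ to node $k$. A trip $(i,d)$, with $d\ne i$, uses the links $(i,d]=\{i+1,\dots,d\}$ and *touches* the nodes $i,\dots,d$.

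Flow conservation forces a common total flow $\rho$ on all links. A *traffic pattern* is therefore a vector of link masses with $\sum_ku_k=M$ and $u_k=\rho\,t_k(u_k)$, where $M>0$ is the fleet size and $t_k>0$ is the travel time. The pattern is unique when each $u/t_k(u)$ is strictly increasing. We fix a pattern and a discount rate $\beta>0$, and write $\delta_k=e^{-\beta t_k}$ and $\delta(i,k)=\prod_{l\in(i,k]}\delta_l$, with $\delta(k,k)=1$.

**Matching and acceptance.** Link $k$ has empty flow $f_k$ and hired flow $h_k^d$ to destination $d$. The corresponding masses are $x_k=t_kf_k$ and $y_k^d=t_kh_k^d$. An empty vehicle receives an order at the end of link $k$ with probability $m_k(f_k)$. This function is continuous, and it vanishes if the passenger arrival rate $\lambda_k$ is zero. The order has destination $d$ with probability $n_k^d$ and pays $\chi_k^d$.

Choice shocks have zero mean and a positive density. Let $G(v,v')$ be the expected maximum of two perturbed values, and put $\varphi(s)=G(s,0)$. Then $\varphi\ge0$, and the acceptance probability $\varphi'$ is continuous, nondecreasing and strictly between 0 and 1. The *standard specification* is

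$$
\varphi(s)=\frac1\vartheta\ln(1+e^{\vartheta s}),\qquad m_k(f)=1-e^{-\gamma\lambda_k/f},\qquad \vartheta>0,\quad 0<\gamma\le1,
$$

with $m_k(0)=1$ when $\lambda_k>0$. The experiments of Gao et al. use this specification.

**Equilibrium conditions.** Let $c_k$ be the operating cost of link $k$. In an MTER, the empty values $\sigma$, hired values $\tau$ and trip flows $\pi$ satisfy

$$
\begin{aligned}
\sigma_{k-1}&=-c_k+\delta_k\Big[(1-m_k)\sigma_k+m_k\sum_dn_k^d\,G(\chi_k^d+\tau_k^d,\sigma_k)\Big],\\
\tau_{k-1}^d&=-c_k+\delta_k\tau_k^d\quad(d\ne k-1),\qquad \tau_d^d=\sigma_d,\\
\pi_k^d&=f_km_kn_k^d\,\varphi'(\chi_k^d+\tau_k^d-\sigma_k),\\
f_{k+1}&=f_k-\sum_d\pi_k^d+h_k^k,\qquad h_{k+1}^d=h_k^d+\pi_k^d\quad(d\ne k),\qquad h_{k+1}^k=0.
\end{aligned}
$$

Unequal hired and empty costs would only add a constant to each fare, so Theorem 1 covers them too.

### 3.1. Reduced Equilibrium Conditions

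Let $V_k$ be the expected surplus from arriving empty at the end of link $k$. Define the opportunity cost, advantage and flow of a trip by

$$
o_i^d=\sum_{k\in(i,d]}\delta(i,k)V_k,\qquad A_i^d=\chi_i^d-o_i^d,\qquad \pi_i^d=f_im_i(f_i)n_i^d\,\varphi'(A_i^d),
$$

with $o_d^d=0$. Consider the system

$$
V_k=\hat V_k:=m_k(f_k)\sum_dn_k^d\,\varphi(A_k^d),\tag{1}
$$

$$
f_k=\hat f_k:=\rho-\sum_{(i,d):\,k\in(i,d]}\pi_i^d.\tag{2}
$$

For every $(f,V)$,

$$
\hat f_{k+1}=\hat f_k-\sum_d\pi_k^d+\sum_i\pi_i^k.\tag{3}
$$

**Lemma 1 (Reduction).** *The MTERs with the given traffic pattern correspond one-to-one to the solutions of (1)–(2) with $f\ge0$.*

*Proof.* Given an MTER, set $V_k=m_k\sum_dn_k^d\varphi(\chi_k^d+\tau_k^d-\sigma_k)$. Then $\sigma_{k-1}=-c_k+\delta_k(\sigma_k+V_k)$. Subtracting the recursion for $\tau$ gives $\sigma_i-\tau_i^d=o_i^d$, and hence (1). Conservation gives $h_k^d=\sum_{i:\,k\in(i,d]}\pi_i^d$, and hence (2).

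Conversely, given $(f,V)$, these recursions determine $\sigma$ uniquely because $\prod_k\delta_k<1$. They then determine $\tau$ and $h$. Equations (1)–(3) yield the equilibrium conditions. ∎

An *$\varepsilon$-equilibrium* is a pair $(f,V)$ with $f\ge0$ that satisfies (1)–(2) within $\varepsilon$ in each coordinate. Fix an integer $\bar V$ larger than every $\varphi(\chi_i^d)$. The continuous map $\Psi(f,V)=(\max\{0,\hat f\},\hat V)$ sends the box $[0,\rho]^N\times[0,\bar V]^N$ into itself.

**Lemma 2 (Fixed-Point Form).** *If $\Psi$ moves a point of the box by at most $\varepsilon<\rho/N$ in each coordinate, that point is an $(N+1)\varepsilon$-equilibrium. In particular, (1)–(2) has a solution. Both statements remain true if $\varphi'$ is replaced, trip by trip, by continuous functions with values in $[0,1]$.*

*Proof.* If every $\hat f_k$ were negative, every $f_k$ would be at most $\varepsilon$, giving $\hat f_k\ge\rho-N\varepsilon>0$. So some $\hat f_k$ is nonnegative. By (3),

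$$\hat f_{k+1}\ge\hat f_k-f_k\ge\min\{\hat f_k,0\}-\varepsilon.$$

Thus $\hat f_k\ge-N\varepsilon$ for all $k$, which proves the first statement. Brouwer's theorem gives the second. ∎

## 4. Equilibrium Analysis

**Definition 1 (Width).** A trip $(i,d)$ is *requested* if $\lambda_in_i^d>0$. The *width* $\omega$ is the maximum, over nodes, of the number of distinct destinations among the requested trips that touch the node.

Any demand with two destinations, such as an airport and a downtown, has width at most two. So does a demand with arbitrarily many destinations, if no trip starts at a destination or passes more than one on the way to its own.

**Theorem 1 (Uniqueness at Width Two).** *Suppose that each $m_k(f)$ is nonincreasing and each $fm_k(f)$ is nondecreasing. If $\omega\le2$, then for all fares and all $\beta>0$, each traffic pattern on a directed cycle supports exactly one MTER.*

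The standard specification meets both monotonicity assumptions. The proof, in Appendix A.1, compresses each stretch between destinations into two relations between the differences of two equilibria. The signs in these relations prevent a difference from surviving a full lap.

**Theorem 2 (Multiplicity at Width Three).** *Fix any traffic pattern on a three-node cycle, any $\beta>0$, and any $\vartheta$ and $\gamma$ in the standard specification. There are passenger demands and positive trip-specific fares for which this pattern supports more than one MTER.*

In the example of Appendix A.2, rejecting the trip $(2,3)$ raises a driver's own chance of later being empty on the lucrative link 2. At the margin, however, it lowers the total empty flow on that link. The signs differ because the driver faces the average matching rate $m$, whereas the flow responds to the marginal rate $(fm)'$. Rejections therefore reinforce one another.

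## 5. Equilibrium Computation

We now use the standard specification. The input consists of $\rho,t,\beta,\vartheta,\gamma,\lambda,n,\chi$ and $\varepsilon>0$. All are rational, with numerators and denominators in unary. Let $\Sigma$ be the input length.

### 5.1. Bounded Width

**Theorem 3 (Upper Bounds).** *On a directed cycle with the standard specification, unary data and width $\omega\ge1$, an $\varepsilon$-equilibrium can be computed in time $\Sigma^{O(\omega)}$. For unrestricted width, the problem lies in PPAD.*

The algorithm, given in Appendix B.1, discretizes the flows and values on each link and joins consecutive links by dynamic programming. It follows the approach of Kearns et al. (2001) to graphical games.

### 5.2. Unrestricted Width

Fix any rational $\vartheta>0$, $\gamma\in(0,1]$ and base fare $\chi_0\ge0$. A *metered cycle* has the standard specification with these parameters and the same travel time function $t(u)=1+u/\bar c$ on every link. Each fare equals $\chi_0$ plus the number of links traveled.

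Let $\mathcal F$ be the map iterated by Gao et al. (2026). Given masses $(\mathbf x,\mathbf y)$, it computes travel times, matching probabilities and optimal acceptance probabilities, and returns the resulting stationary masses.

**Theorem 4 (Hardness).** *For metered cycles of unrestricted width with $\beta=1/(2N^3)$ and unary data:*

*(a) finding a $(1/N)$-equilibrium is PPAD-complete;*

*(b) finding nonnegative masses of total $M$ with $\|\mathcal F(\mathbf x,\mathbf y)-(\mathbf x,\mathbf y)\|_\infty\le1$ is PPAD-hard.*

Part (b) concerns the stopping rule of Gao et al., with a tolerance of one vehicle. Unless PPAD has polynomial-time algorithms, no choice of step sizes and no convex reformulation can always meet that rule in polynomial time.

**Threshold games.** There are $J$ players. Player $i$ has a threshold $\theta_i\in\{1/4,1/2,3/4\}$ and *watches* a set $W_i$ of at most three other players. Each player is watched by at most three. A vector $z\in[0,1]^J$ is an *$\eta$-solution* if, for every $i$,

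$$
\sum_{j\in W_i}z_j>\theta_i+\eta\ \Rightarrow\ z_i\le\eta,\qquad
\sum_{j\in W_i}z_j<\theta_i-\eta\ \Rightarrow\ z_i\ge1-\eta.
$$

Finding an $\eta$-solution is PPAD-hard for every fixed $\eta<1/6$, even with all thresholds equal to $1/2$ and both degrees at most two (Deligkas et al. 2024, Theorem 4.23).

**Construction.** Set $B=5000$, $K=9B(B+1)$ and $a=e^{-9B}$, and fix a rational $\alpha\in[20a,21a]$. Let $C$ be a large integer constant such that $\alpha C/4$ is an integer. Put

$$
L=CJ,\qquad N=10L(4J+1),\qquad \rho=J(B+2),\qquad \bar c=2\rho,\qquad M=2N\rho.
$$

The unique traffic pattern has $t_k=2$ and flow $\rho$.

Divide the cycle into $4J+1$ *stations* of $10L$ links each. Starting from node $0$, they are one depot, $J$ choosers, $J$ splitters, $J$ amplifiers and $J$ monitors, in that order. Call node $N\equiv0$ *home*.

A station begins at its *entry* node $e$, where trips to that station end. Orders arise only at its *front stop* $e+1$ and at its *back stop*, which lies a specified gap beyond the front stop. A stop is *busy* if $\gamma\lambda=2N\rho$. Every back stop is busy.

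| Station | Front stop | Gap | Destination shares at the back stop |
|---|---|---|---|
| Depot | no demand | $1$ | $2/\rho$ to each $\mathrm{Ch}_i$; $B/\rho$ to each $\mathrm{Am}_i$ |
| Chooser $\mathrm{Ch}_i$ | busy, to $\mathrm{Sp}_i$ | $\theta_i\alpha L$ | all to home |
| Splitter $\mathrm{Sp}_i$ | no demand | $1$ | $1/2$ to $\mathrm{Am}_i$; $\alpha$ to each $\mathrm{Mo}_j$, $j\in W_i$; the rest to home |
| Amplifier $\mathrm{Am}_i$ | $\gamma\lambda=K$, to home | $L$ | all to $\mathrm{Mo}_i$ |
| Monitor $\mathrm{Mo}_i$ | $\gamma\lambda=20\alpha$, to home | $L$ | all to home |

Let $z_i$ be the probability of receiving no order at the front stop of $\mathrm{Mo}_i$.

Patient drivers on a meter essentially minimize their empty distance. Busy stops carry them between stations, so passenger trips play the role of roads. Accepting the order at the front stop of $\mathrm{Ch}_i$ exposes a driver to the monitors in $W_i$, and only slightly to $\mathrm{Mo}_i$. Yet these acceptances control the flow at $\mathrm{Mo}_i$, because the amplifier's marginal overflow rate far exceeds its average rate. This produces the one-way influence that a threshold game requires.

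**Lemma 3 (Simulation).** *There is a constant $C$, depending only on $\vartheta$ and $\chi_0$, for which the following holds. Consider (1)–(2) for the construction, with any travel times satisfying $\beta\sum_kt_k\le N^{-2}$.*

*(a) In every $(1/N)$-equilibrium, $z$ is a $0.1$-solution of the game.*

*(b) Suppose that each player with $\theta_i\ne1/2$ watches exactly one player. For every $0.1$-solution $z^*\in\{0,1\}^J$, some exact solution of (1)–(2) has $\|z-z^*\|_\infty\le0.1$.*

The proof is in Appendix B.2.

*Proof of Theorem 4.* The construction has $N=O(J^2)$ and polynomial unary length, and $\beta\sum_kt_k=N^{-2}$. By Lemma 3(a), a $(1/N)$-equilibrium gives a $0.1$-solution. Computing it to accuracy $0.01$ gives a rational $0.15$-solution. Since $0.15<1/6$, part (a) follows, with membership supplied by Theorem 3.

For (b), first use the tolerance $N^{-2}$. All masses of total $M$ give $t_k\ge1$ and $\sum_kt_k=N+M/\bar c=2N$. The loading computed by $\mathcal F$ thus has total flow $M/(2N)=\rho$.

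Let $f_k=x_k/t_k$, and obtain $V$ from the Bellman equations, so that (1) holds exactly. The loaded empty flows differ from $f$ by at most $N^{-2}$. They satisfy (2) with the matching and acceptance probabilities held fixed. Hence $f$ satisfies (2) within $N\cdot N^{-2}$, and Lemma 3(a) applies.

Finally, multiplying $M$, $\bar c$, $\lambda$ and the masses by $N^2$ multiplies the output of $\mathcal F$ by $N^2$. This turns the tolerance into 1. ∎

## 6. Extension: Equilibrium Selection

A common response to multiplicity is to compare equilibria computed from several starting points. The next result limits what such a procedure can guarantee.

**Theorem 5 (Counting and Forecasting).** *Consider metered cycles of unrestricted width with $\beta=1/(2N^3)$.*

*(a) For infinitely many $N$, there is such a cycle with $2^{\Omega(\sqrt N)}$ MTERs, all with the same traffic pattern.*

*(b) Given such a cycle and a link, it is NP-hard to distinguish whether the link's matching probability is at least $0.9$ in some MTER or at most $0.1$ in every MTER.*

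*Proof.* Thresholds equal $1/2$ unless stated otherwise. For (a), take $J/2$ pairs of players who watch each other. The game has $2^{J/2}$ binary solutions, and Lemma 3(b) gives a different MTER for each.

For (b), we reduce from satisfiability with at most three literals per clause and at most three occurrences per variable (Tovey 1984). For each variable $X$, create five players:

- $p$ and $p'$ watch each other;
- $\neg X$ watches $p$ with threshold $1/4$;
- $r$ watches $p$ with threshold $3/4$, and $X$ watches $r$.

For the $j$th clause, player $c_j$ watches its literals. Player $d_j$ watches $c_j$ and, if $j>1$, also $e_{j-1}$. Player $e_j$ watches $d_j$. The designated link enters the front stop of the monitor of the last $e_j$.

Take any $0.1$-solution. If $z_p>0.35$, then $z_{\neg X}\le0.1$. Otherwise $z_r\ge0.9$ and $z_X\le0.1$. For each variable, declare false one literal whose value is at most $0.1$. If the formula is unsatisfiable, some clause has only false literals, so $z_{c_j}\ge0.9$. This forces $z_{e_l}\ge0.9$ for all $l\ge j$. By Lemma 3(a), the designated matching probability is at most $0.1$ in every MTER.

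A satisfying assignment, on the other hand, extends to a binary solution with $z^*_{c_j}=z^*_{e_j}=0$ and $z^*_{d_j}=1$. Lemma 3(b) then gives an MTER in which the designated probability is at least $0.9$. ∎

## 7. Conclusions and Future Directions

Under monotone matching, traffic on a directed cycle determines occupancy when the demand has width at most two, and it need not do so at width three. Under the standard specification with unary data, fixed width permits efficient approximation. Unrestricted width makes order acceptance by patient drivers PPAD-complete. Efficient general-purpose formulations of MTER should therefore be expected to need restrictions beyond the road network and the fare schedule.

These are worst-case results. The constants in our reduction are extremely large, so it does not conflict with the convergence that Gao et al. observe on benchmark networks. We have not determined whether hardness persists with metered fares and a fixed discount factor per link. Nor have we determined whether bounded width allows a running time polynomial in $\log(1/\varepsilon)$.

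## Appendix A. Proofs in Section 4

Auxiliary symbols are local to each proof.

### A.1. Proof of Theorem 1

Existence follows from Lemmas 1 and 2. For uniqueness, take two solutions $(f,V)$ and $(\tilde f,\tilde V)$ of (1)–(2). Let $\Delta$ denote the second minus the first.

**Step 1: differences at one node.** For each node $k$, there are nonnegative numbers $D,\alpha_d,b_d,c_d$ with $\sum_d\alpha_d\le1$ and $\sum_db_d<1$ such that

$$
\Delta V_k=-D\,\Delta f_k-\sum_d\alpha_d\,\Delta o_k^d,\qquad
\Delta\pi_k^d=b_d\,\Delta f_k-c_d\,\Delta o_k^d.\tag{4}
$$

To see this, put $\mu=f_km_k(f_k)$ and write

$$
\begin{aligned}
\Delta V_k&=\Delta m_k\sum_dn_k^d\varphi(\tilde A_k^d)+m_k\sum_dn_k^d\,\Delta\varphi(A_k^d),\\
\Delta\pi_k^d&=n_k^d\big[\varphi'(\tilde A_k^d)\,\Delta\mu+\mu\,\Delta\varphi'(A_k^d)\big].
\end{aligned}
$$

The secant slopes of $m_k$ are nonpositive, those of $\mu$ and $\varphi$ lie in $[0,1]$, and those of $\varphi'$ are nonnegative. Together with $\varphi\ge0$ and $\varphi'<1$, this gives (4). Trips that are not requested receive zero coefficients.

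**Step 2: segments.** Call the destinations of requested trips *hubs*. If there are fewer than two, add arbitrary nodes to make two. List the hubs cyclically as $H_1,H_2,\dots$.

Since $\omega\le2$, each $H_j$ has a hub $e_j\ne H_j$ such that every requested trip touching $H_j$ ends at $H_j$ or $e_j$. If no such trip ends away from $H_j$, take $e_j=H_{j+1}$. Define

$$a_j=f_{H_j+1},\qquad p_j=o_{H_j}^{e_j}.$$

Segment $j$ consists of the nodes $H_j+1,\dots,H_{j+1}$. Call it *closing* if $e_j=H_{j+1}$. If it is not closing, a requested trip to $e_j$ passes $H_{j+1}$, so $e_{j+1}=e_j$. At least one segment is closing. Otherwise all the $e_j$ would equal one hub $H_l$, contradicting $e_l\ne H_l$.

Fix segment $j$, and write $H=H_{j+1}$ and $e=e_{j+1}$. Every requested trip starting in the segment touches $H$, so it ends at $H$ or $e$. For $k=H_j,\dots,H$, put

$$s_k=o_k^H,\qquad q_k=\delta(k,H)\,p_{j+1},\qquad P_k=\sum_{i=k+1}^{H}\pi_i^e.$$

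At a node $k$ of the segment, the opportunity costs of the two trips are $s_k$ and $s_k+q_k$. Set $g_k=f_k-\sum_d\pi_k^d$ at these nodes and $g_{H_j}=a_j$. Then $f_k=g_{k-1}$ throughout the segment.

**Step 3: compressing a segment.** We claim that for each $k=H_j,\dots,H$, there are $w,\nu\ge0$, $\theta\in[0,1]$ and $\eta\in[0,1)$ with

$$
\Delta s_k=-w\,\Delta g_k-\theta\,\Delta q_k,\qquad \Delta P_k=\eta\,\Delta g_k-\nu\,\Delta q_k.\tag{5}
$$

At $k=H$, take all four coefficients to be zero. Assume (5) at a node $k$ of the segment. Abbreviate $\Delta s_k,\Delta q_k,\Delta g_k,\Delta f_k$ to $s,q,g,f$. In (4), use index $0$ for destination $H$ and index $1$ for destination $e$. With $b=1-b_0-b_1>0$,

$$g=bf+c_0s+c_1(s+q).$$

Substituting into (5) gives

$$
s=-\bar wf-\bar\theta q,\qquad \bar w=\frac{wb}{Z},\qquad \bar\theta=\frac{\theta+wc_1}{Z}\in[0,1],\qquad Z=1+w(c_0+c_1).\tag{6}
$$

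We have $s_{k-1}=\delta_k(s_k+V_k)$ and $q_{k-1}=\delta_kq_k$. With $\bar\alpha=1-\alpha_0-\alpha_1\ge0$, it follows that

$$
\Delta s_{k-1}=-\delta_k(\bar\alpha\bar w+D)\,\Delta g_{k-1}-(\bar\alpha\bar\theta+\alpha_1)\,\Delta q_{k-1}.
$$

This is the first relation in (5) at $k-1$.

For the second, let $B_i=b_i+c_i\bar w\ge0$, so that $1-B_0-B_1=b/Z>0$. By (4) and (6),

$$\Delta\pi^0=B_0f+c_0\bar\theta q,\qquad \Delta\pi^1=B_1f-c_1(1-\bar\theta)q.$$

Since $\Delta P_{k-1}=\Delta\pi^1+\eta(f-\Delta\pi^0-\Delta\pi^1)-\nu q$, we obtain

$$
\Delta P_{k-1}=\Big(B_1+\frac{\eta b}{Z}\Big)f-\Big(\nu+\eta c_0\bar\theta+(1-\eta)c_1(1-\bar\theta)\Big)q.
$$

The first bracket lies in $[0,1)$ and the second is nonnegative. As $f=\Delta g_{k-1}$ and $q=\Delta q_{k-1}/\delta_k$, the induction is complete.

**Step 4: closing the cycle.** In a closing segment, $p_j=s_{H_j}$ and $a_{j+1}=\rho-P_{H_j}$. In any other segment, $p_j=s_{H_j}+q_{H_j}$ and $a_{j+1}=a_j-P_{H_j}$. Set $\varsigma_j=-1$ in the first case and $\varsigma_j=1$ in the second. Because $\delta(H_j,H_{j+1})<1$, equation (5) yields

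$$
\Delta p_j+w_j\Delta a_j=\varsigma_j\theta_j\,\Delta p_{j+1},\qquad
\Delta a_{j+1}-\nu_j\Delta p_{j+1}=\varsigma_j\eta_j\,\Delta a_j.\tag{7}
$$

Here $w_j,\nu_j\ge0$, $\theta_j\in[0,1)$ and $\eta_j\in[0,1]$, with $\eta_j<1$ in closing segments.

Suppose that $\Delta p_j\ne0$ and $\Delta a_j\Delta p_j\ge0$ for some $j$. The first relation shows that $|\Delta p_{j+1}|>|\Delta p_j|$ and that $\varsigma_j\Delta p_{j+1}$ has the sign of $\Delta p_j$. The second then gives

$$\Delta a_{j+1}\Delta p_{j+1}=\nu_j(\Delta p_{j+1})^2+\eta_j\,\Delta a_j\,\varsigma_j\Delta p_{j+1}\ge0.$$

Repeating this around the cycle gives $|\Delta p_j|>|\Delta p_j|$, a contradiction. Hence $\Delta a_j\Delta p_j\le0$ for all $j$.

The second relation in (7) now implies $|\Delta a_{j+1}|\le\eta_j|\Delta a_j|$. Since $\prod_j\eta_j<1$, every $\Delta a_j$ is zero. The first relation then forces every $\Delta p_j$ to be zero. Moving forward through each segment, (6) and (4) give $\Delta f_k=\Delta V_k=0$ for all $k$. ∎

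### A.2. Proof of Theorem 2

We construct an equilibrium of index $-1$. The device of making one negative term dominate a determinant expansion is borrowed from the study of transistor circuits (Nielsen and Willson 1980).

**The instance.** For large $S$, prescribe the following shares and advantages.

| Trip $(i,d)$ | $(1,2)$ | $(2,3)$ | $(2,1)$ | $(3,1)$ | $(3,2)$ |
|---|---|---|---|---|---|
| $n_i^d$ | $1$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $A_i^d$ | $S$ | $0$ | $S^2$ | $S$ | $S$ |

Prescribe also the matching probability $m=1-e^{-1}$ on each link. Lemma 2, applied with these constant matching and acceptance probabilities, gives a nonnegative solution $f$ of (2). It satisfies $f_{k+1}\ge f_k/e$ and $\sum_kf_k\ge\rho$. Thus $\rho/(3e^2)\le f_k<\rho$ for every $S$.

Set $\lambda_k=f_k/\gamma$, define $V$ by (1), and set $\chi_i^d=A_i^d+o_i^d>0$. Then $(f,V)$ is an interior fixed point of $\Psi$ for the resulting instance, and $\Psi$ is smooth near it. The marginal matching rate on each link is $\mu=(fm_k)'(f_k)=1-2/e$. In particular, $0<\mu<1/2<m$.

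**The Jacobian.** Let $\mathbf c_i^d$ be the indicator row vector of $(i,d]$. Let $\mathbf r_i^d$ have entries $\delta(i,k)$ for $k\in(i,d]$ and zero elsewhere. Define matrices $\mathbf C$ and $\mathbf R$ by their rows

$$
\mathbf C_k=\mathbf e_k+\mu\sum_dn_k^d\varphi'(A_k^d)\mathbf c_k^d,\qquad
\mathbf R_k=\mathbf e_k+m\sum_dn_k^d\varphi'(A_k^d)\mathbf r_k^d.
$$

Let $\mathbf D$ be diagonal with entries $D_k=(ef_k)^{-1}\sum_dn_k^d\varphi(A_k^d)$. Put

$$\mathbf H=\sum_{i,d}\kappa_i^d(\mathbf c_i^d)^\top\mathbf r_i^d,\qquad \kappa_i^d=f_i\,m\,n_i^d\,\varphi''(A_i^d).$$

Differentiating (1)–(2) and eliminating one block gives

$$
\det(I-\Psi')=\det\begin{pmatrix}\mathbf C^\top&-\mathbf H\\ \mathbf D&\mathbf R\end{pmatrix}=\det\mathbf D\cdot\det\mathbf X,\qquad
\mathbf X=\sum_kD_k^{-1}\mathbf C_k^\top\mathbf R_k+\mathbf H.
$$

The matrix $\mathbf X$ is a weighted sum of eight rank-one matrices whose factors are bounded in $S$. The weights are

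$$\kappa_2^3=\Theta(1),\qquad D_1^{-1},D_3^{-1}=\Theta(S^{-1}),\qquad D_2^{-1}=\Theta(S^{-2}),$$

and four more of order $O(e^{-\vartheta S})$. By the Cauchy–Binet formula,

$$
\det\mathbf X=\frac{\kappa_2^3}{D_1D_3}\det(\mathbf C_1;\mathbf C_3;\mathbf c_2^3)\,\det(\mathbf R_1;\mathbf R_3;\mathbf r_2^3)+O(S^{-3}).
$$

As $S\to\infty$, the product of the two determinants tends to

$$
\begin{vmatrix}1&\mu&0\\ \mu&\mu/2&1\\0&0&1\end{vmatrix}\,
\begin{vmatrix}1&m\delta_2&0\\ m\delta_1&m\delta_1\delta_2/2&1\\0&0&\delta_3\end{vmatrix}
=\delta_1\delta_2\delta_3\,\mu m\Big(\frac12-\mu\Big)\Big(\frac12-m\Big)<0.
$$

Its weight is $\Theta(S^{-2})$, so the fixed point has index $-1$ for large $S$. If an interior point is the only fixed point of a continuous self-map of a box, its index is $+1$. Hence $\Psi$ has another fixed point, and Lemmas 1 and 2 turn it into a second MTER. ∎

## Appendix B. Proofs in Section 5

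### B.1. Proof of Theorem 3

We have $|m_k'|\le1/(\gamma\lambda_k)$ when $\lambda_k>0$, $\varphi'\le1$ and $\varphi''\le\vartheta/4$. All ranges and Lipschitz constants below are therefore polynomial in $\Sigma$.

Let $\mathcal D_k$ be the set of destinations of requested trips that use link $k$, so $|\mathcal D_k|\le\omega$. The *state* of link $k$ consists of $f_k\in[0,\rho]$ and $V_k\in[0,\bar V]$, together with $h_k^d\in[0,\rho]$ and $o_{k-1}^d\in[0,N\bar V]$ for $d\in\mathcal D_k$. The equilibrium conditions are (1) and

$$
f_k+\sum_dh_k^d=\rho,\qquad
o_{k-1}^d=\delta_k(V_k+o_k^d)\ \ (d\in\mathcal D_k),\qquad
h_{k+1}^d=h_k^d+\pi_k^d\ \ (d\in\mathcal D_{k+1}),
$$

where $o_k^k=0$ and $h_k^d=0$ for $d\notin\mathcal D_k$. Each condition involves only the states of two consecutive links. Let $\Lambda$ bound the Lipschitz constants of their residuals.

Place a grid of mesh $\eta$ on each state space, and evaluate residuals to accuracy $\Lambda\eta$. Join consecutive grid states whose computed residuals are at most $2\Lambda\eta$. Rounding an exact equilibrium shows that this layered graph has a closed walk visiting each layer once. One can be found by a reachability search from each state of the first layer.

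Along such a walk, all true residuals are at most $3\Lambda\eta$. Unroll first the recursion for $o$ and then that for $h$, each over fewer than $N$ links. This shows that $(f,V)$ is a $\mathrm{poly}(\Sigma)\eta$-equilibrium. Choosing $\eta=\varepsilon/\mathrm{poly}(\Sigma)$ gives $\Sigma^{O(\omega)}$ states and the stated running time.

For membership in PPAD, replace $m_k$, $\varphi$ and $\varphi'$ in $\Psi$ by rational piecewise-linear approximations. Round the discount factors, and truncate the output to the box. This approximates $\Psi$, to any inverse-polynomial accuracy, by a polynomial-time computable self-map with a polynomial Lipschitz constant. Finding a point that such a map moves by at most a given tolerance is in PPAD (Papadimitriou 1994, Etessami and Yannakakis 2010). Lemma 2 converts that point into an $\varepsilon$-equilibrium. ∎

### B.2. Proof of Lemma 3

Implied constants may depend on $\vartheta$ and $\chi_0$, but not on $C$, $J$ or the game. Put

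$$\zeta=\frac1N+\rho\big(e^{-N}+e^{-\vartheta\alpha L/50}\big).$$

As $C\to\infty$, $\zeta\to0$ uniformly in $J$.

Take a $(1/N)$-equilibrium. Equation (2) gives $f_k\le2\rho$, so $1-m_k\le e^{-N}$ at busy stops. Every requested trip has $0<i<d\le N$, so we may treat the nodes as the line $0,\dots,N$.

**Step 1: values and empty distance.** Let $m_k^\circ=1$ at busy stops and $m_k^\circ=m_k(f_k)$ elsewhere. Define the least expected empty distance to home by $\ell_N=0$ and

$$
\ell_{k-1}=1+(1-m_k^\circ)\ell_k+m_k^\circ\sum_dn_k^d\min\{\ell_d,\ell_k\}.
$$

We claim that every requested trip satisfies

$$A_k^d=\ell_k-\ell_d+O(J).\tag{8}$$

Put $v_k=\sum_{l=k+1}^N\delta(k,l)V_l$, so that $o_k^d=v_k-\delta(k,d)v_d$. By (1), up to an error of $1/N$,

$$
v_{k-1}=\delta_k\Big[(1-m_k)v_k+m_k\sum_dn_k^d\,G\big(\chi_0+d-k+\delta(k,d)v_d,\ v_k\big)\Big].
$$

The right side is nonexpansive in $v$ for the maximum norm. The numbers $v_k^\circ=N-k-\ell_k\in[0,N]$ satisfy

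$$
v_{k-1}^\circ=(1-m_k^\circ)v_k^\circ+m_k^\circ\sum_dn_k^d\max\{d-k+v_d^\circ,\ v_k^\circ\}.
$$

Insert $v^\circ$ into the recursion for $v$. All discount factors are at least $1-N^{-2}$, so discounting contributes an error of at most $2/N$ per node. Each of the at most $8J+2$ stops contributes at most $\chi_0+(\ln2)/\vartheta+Ne^{-N}$ more. Backward induction gives $\|v-v^\circ\|_\infty=O(J)$, and (8) follows.

**Step 2: incentives.** Let $a_i$ be the probability of receiving no order at the front stop of $\mathrm{Am}_i$. Write $\ell(\cdot)$ for the value of $\ell$ at a station's entry.

Every back stop $k$ is followed by at least $8L$ links without demand, so $\ell_k\ge8L$. Working backward from home gives

$$
\begin{aligned}
\ell(\mathrm{Mo}_i)&=1+z_iL,\\
\ell(\mathrm{Am}_i)&=1+a_i\big(L+\ell(\mathrm{Mo}_i)\big)\le2+2a_iL,\\
\ell(\mathrm{Sp}_i)&=2+\tfrac12\ell(\mathrm{Am}_i)+\alpha\sum_{j\in W_i}\ell(\mathrm{Mo}_j),\\
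\ell(\mathrm{Ch}_i)&\le1+L.
\end{aligned}
$$

Each of these is at most $3L$. This justifies, at each stage of the computation, taking $\min\{\ell_d,\ell_k\}=\ell_d$ at back stops.

Consequently $\ell_k-\ell_d\ge L$ for every requested trip other than those from a chooser's front stop. For large $C$, equation (8) gives these trips an advantage of at least $L/2$. They are rejected with probability at most $e^{-\vartheta L/2}\le\zeta/\rho$.

At the front stop of $\mathrm{Ch}_i$, the value of $\ell$ is $\theta_i\alpha L$. By (8), the advantage $A_i$ of the trip offered there satisfies

$$
-a_iL-O(J)\ \le\ A_i-\alpha L\Big(\theta_i-\sum_{j\in W_i}z_j\Big)\ \le\ O(J).\tag{9}
$$

**Step 3: flows.** Let $\xi_i$ be the acceptance probability at the front stop of $\mathrm{Ch}_i$. We use (3), together with $\hat f_1=\rho$ and $|f_k-\hat f_k|\le1/N$.

By Step 2, the empty flow just after any back stop is $O(\zeta)$. At each station after the depot, the entering empty flow therefore equals the drop-off flow at the entry, up to $O(\zeta)$. Define the increasing function $\Phi(g)=ge^{-K/g}$. Following the layers of stations in order, the entering empty flows are, up to $O(\zeta)$,

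$$
\mathrm{Ch}_i:\ 2,\qquad \mathrm{Sp}_i:\ 2\xi_i,\qquad \mathrm{Am}_i:\ B+\xi_i,\qquad
\mathrm{Mo}_i:\ \Phi(B+\xi_i)+2\alpha\sum_{j:\,i\in W_j}\xi_j.
$$

The errors remain $O(\zeta)$ because there are five layers and each station receives trips from at most four stops.

The constants were chosen so that

$$e^{-K/(B+1)}=a\le\frac{\alpha}{20},\qquad \Phi(B)=Be^{-9}a<\frac{\alpha}{20},\qquad \Phi(B+1)=(B+1)a>238\alpha.$$

For large $C$, it follows that $a_i\le0.06\alpha$. The empty flow entering $\mathrm{Mo}_i$ is at most $8\alpha$ if $\xi_i\le\zeta$, and at least $200\alpha$ if $\xi_i\ge1-\zeta$. Hence

$$
\xi_i\le\zeta\ \Rightarrow\ z_i\le e^{-2.5}<0.1,\qquad
\xi_i\ge1-\zeta\ \Rightarrow\ z_i\ge e^{-0.1}>0.9.\tag{10}
$$

**Step 4: proof of (a).** Take $C$ large enough that the $O(J)$ terms in (9) are at most $0.02\alpha L$. Since $a_i\le0.06\alpha$,

$$
\begin{aligned}
\sum_{j\in W_i}z_j>\theta_i+0.1&\ \Rightarrow\ A_i\le-\frac{\alpha L}{50}\ \Rightarrow\ \varphi'(A_i)\le\zeta,\\
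\sum_{j\in W_i}z_j<\theta_i-0.1&\ \Rightarrow\ A_i\ge\frac{\alpha L}{50}\ \Rightarrow\ \varphi'(A_i)\ge1-\zeta.
\end{aligned}\tag{11}
$$

As $\xi_i=\varphi'(A_i)$, implications (10) and (11) prove (a).

**Step 5: proof of (b).** Modify (2) by setting

$$
\xi_i=\max\{\varphi'(A_i),1-\zeta\}\ \text{ if }z_i^*=1,\qquad
\xi_i=\min\{\varphi'(A_i),\zeta\}\ \text{ if }z_i^*=0.
$$

By Lemma 2, the modified system has an exact solution. Steps 1–3 and (11) did not use the rule that determines $\xi_i$, so they apply to this solution. By (10), $\|z-z^*\|_\infty\le0.1$.

If $z_i^*=1$, every $j\in W_i$ has $z_j^*=0$. Then $\sum_{j\in W_i}z_j\le0.1|W_i|<\theta_i-0.1$. If $z_i^*=0$, some $j\in W_i$ has $z_j^*=1$. Then the sum is at least $0.9>\theta_i+0.1$.

In both cases, (11) shows that $\xi_i=\varphi'(A_i)$. The solution therefore satisfies the original system (1)–(2). ∎
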